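# Protection of a grid-state qubit by reservoir engineering with arbitrarily short displacements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dissipators that stabilize Gottesman-Kitaev-Preskill (GKP) states are built from displacement operators, whose length $\eta$ sets the impedance of the circuit. Robin, Rouchon and Sellem lowered $\eta$ from $2\sqrt\pi$ to $\sqrt\pi$, and found numerically that logical errors were no longer exponentially suppressed. We show that exponential suppression is possible at arbitrarily small $\eta$. For odd $r\ge3$ and $\eta^2=4\pi/r$, one linear combination of their two dissipators keeps a subsystem qubit within error $e^{-c/\epsilon}$ until time $e^{c/\epsilon}$ under photon loss. Here $c$ is an inverse power of $r$, the regularization parameter $\epsilon\le c^2$ is matched to the square root of the loss rate, and the initial state lies in a low-energy grid subspace. We also prove that a polynomial cost is unavoidable for bounded controls: displacements of length $b\le1$ give no such protection once the relative loss rate exceeds $8b^2$.

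## 1 INTRODUCTION

The GKP code [2] stores a qubit in grid states of one oscillator. Several proposals stabilize it by dissipation [3–6], and thermal protection by the GKP Hamiltonian is analyzed in [7]. These schemes need operators that vary on the scale of the grid. The four dissipators of [3], for example, contain $e^{i\eta q}$ and $e^{i\eta p}$ with $\eta=2\sqrt\pi$. In the circuit of [3], $\eta^2$ is proportional to the impedance, and this value requires twice the resistance quantum. Exponential error suppression for that scheme was derived for quadrature noise [3, 4] and observed numerically for photon loss [3].

Robin, Rouchon and Sellem [1] eased this constraint with two dissipators at $\eta=\sqrt\pi$. They obtained formal energy bounds and convergence of periodic observables. Their simulations show a logical decay rate that is only a power of the loss rate. This leaves two questions: how far can $\eta$ be lowered, and must protection be given up?

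Here we show that there is no positive lower limit on $\eta$, even for a time-independent dissipator with exponential protection. The stabilizers do not occur among the terms of our jump operator. They occur in its *determinant* over an $r$-dimensional gauge subsystem, and this determinant drives the slow dynamics. The result is local in the initial state, and it needs a loss rate below a fixed power of $\eta$. A converse shows that some power is necessary for bounded controls.

The proof draws on several known ideas. GKP states were related to Harper's model in [8]. We use Chambers' determinant relation for that model [9], the stationary state $(J^\dagger J)^{-1}$ of a single jump operator [10], perturbed test functions [11] and an Agmon estimate [12]. The converse adapts gradient contraction arguments known for bosonic Gaussian dynamics [13, 14]. The forms we need are proved below.

Sec. 2 fixes notation, and Sec. 3 gives the dynamics and the main theorem. The proof occupies Sec. 4 (a matrix problem), Sec. 5 (*a priori* estimates) and Sec. 6 (logical observables). Sec. 7 contains the converse and Sec. 8 comments on implementation. Three technical derivations are in the Appendix.

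## 2 Gottesman-Kitaev-Preskill subsystems

Let $[q,p]=i$, $a=(q+ip)/\sqrt2$, $N=a^\dagger a$ and $W(\nu)=e^{i(\nu_1q+\nu_2p)}$. A finite sum $F=\sum c_\nu W(\nu)$ has *bandwidth* $\max|\nu|$ and *weight* $|F|_1=\sum|c_\nu|$. We write $\operatorname{Re}F=(F+F^\dagger)/2$ and $D[J]\rho=J\rho J^\dagger-\frac12\{J^\dagger J,\rho\}$. On Hermitian operators the adjoint is $D^*[J]O=\operatorname{Re}(J^\dagger[O,J])$.

The ideal square GKP code of dimension $d$ is the space of distributions fixed by $e^{i\sqrt{2\pi d}\,q}$ and $e^{i\sqrt{2\pi d}\,p}$. Before regularization, the dissipators of [1] annihilate this space and have bandwidth $\sqrt{\pi d/2}$. That approach cannot go further.

**Proposition 1.** *A nonzero finite sum of displacements that annihilates this code has bandwidth at least $\sqrt{\pi d/2}$.*

*Proof.* Otherwise its frequencies are distinct modulo $\sqrt{2\pi d}\,\mathbb Z^2$. Terms with different syndromes map the code into independent eigenspaces of the stabilizers. Terms with the same syndrome act as a common displacement times distinct logical Pauli operators, which are linearly independent. So all coefficients vanish. ∎

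We therefore use a subsystem. Fix an odd $r\ge3$ and set
$$\eta=\sqrt{4\pi/r},\qquad U=e^{i\eta q},\qquad V=e^{i\eta p}.$$
Then $VU=\omega UV$, where $\omega=e^{4\pi i/r}$ is a primitive $r$-th root of unity. The operators $S_1=U^r$ and $S_2=V^r$ commute with $U$ and $V$. They stabilize the code of dimension $2r$, on which $U,V$ generate a gauge qudit of dimension $r$. The remaining qubit has Pauli operators
$$Z=\operatorname{Sign}\cos(2\pi q/\eta),\qquad X=\operatorname{Sign}\cos(2\pi p/\eta),\qquad Y=-iZX .$$
These commute with $U$ and $V$. Also $ZX=-XZ$, because the Fourier components of $X$ shift $q$ by odd multiples of $2\pi/\eta=r\eta/2$.

For $0<\epsilon\le1$, define four *slow operators*
$$\xi_1=\epsilon q,\qquad \xi_2=\epsilon p,\qquad w_j=(S_j-1)/r\quad(j=1,2),$$
and the confined GKP Hamiltonian
$$\Phi=\xi_1^2+\xi_2^2+w_1^\dagger w_1+w_2^\dagger w_2,\qquad \Lambda=1+\Phi .$$
It serves only to measure the distance to the code. Let $P_E$ be its spectral projector on $[0,E]$. Since $\Phi-\epsilon^2(2N+1)$ is a finite sum of displacements, $\Lambda^{-1}$ is compact and preserves the Schwartz space. Operator identities and inequalities are understood on that space.

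## 3 LOW-BANDWIDTH DYNAMICS

Let $u(x)=x$ or $u(x)=\sin x$, and set
$$M_1=\sin(\eta q)+i\cos(\eta q)\,u(\epsilon p),\qquad M_2=\sin(\eta p)-i\cos(\eta p)\,u(\epsilon q).$$
We study
$$\frac{d}{dt}\rho=\mathcal L\rho:=D[L]\rho+\kappa D[a]\rho,\qquad L=M_1+\zeta M_2,\qquad \zeta=e^{-i\pi/(2r)}. \tag{1}$$
For $u(x)=x$, the $M_j$ are the operators of [1] at a new value of $\eta$. For $u=\sin$, $L$ has bandwidth $\sqrt{\eta^2+\epsilon^2}$ and weight at most $4$.

A *solution* is a family of positive operators $\rho_t$ of trace at most one, with $\operatorname{Tr}\rho_0=1$, such that
$$\operatorname{Tr}(O\rho_t)=\operatorname{Tr}(O\rho_0)+\int_0^t\operatorname{Tr}(\mathcal L^*(O)\rho_s)\,ds \tag{2}$$
for every matrix unit $O$ of the Fock basis. The norm $\|\mathcal L^*O\|$ is at most a constant times $\|(N+1)O(N+1)\|$. Hence (2) extends by density to all $O$ with $\Lambda O\Lambda$ compact.

Weak limit points of the Fock-space truncations of (1) are solutions. For $u=\sin$, so is the trace-preserving semigroup obtained by bounded perturbation of photon loss. Our result holds for every solution, so uniqueness is not needed.

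Let $U_0,V_0$ be $r\times r$ unitaries with $V_0U_0=\omega U_0V_0$ and $U_0^r=V_0^r=1$. Define
$$A=\frac{U_0-U_0^{-1}}{2i}+\zeta\,\frac{V_0-V_0^{-1}}{2i},\qquad v=\frac{r}{\|\operatorname{adj}(2iA)\|},$$
where adj is the adjugate matrix. For example, $v^2=3/11$ when $r=3$.

**Theorem 1.** *There is an absolute constant $K\ge1$ with the following property. Let $r\ge3$ be odd and $c=r^{-K}$. Then $c\le v\le1$, and there is $\delta\in[c,1]$ such that, whenever*
$$0<\epsilon\le c^2,\qquad v^2\epsilon^2\le\kappa\le4v^2\epsilon^2,$$
*the following statements hold for both choices of $u$.*

1. *(Encoding.) Every unit Bloch vector is within $e^{-c/\epsilon}$ of $(\langle X\rangle,\langle Y\rangle,\langle Z\rangle)$ for some state in the range of $P_\delta$.*
2. *(Protection.) If $\rho_0$ is supported in the range of $P_\delta$, every solution of (1) satisfies*
$$|\operatorname{Tr}O(\rho_t-\rho_0)|\le e^{-c/\epsilon}\qquad\text{for }O\in\{X,Y,Z\},\quad 0\le t\le e^{c/\epsilon}.$$
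3. *(Stabilization.) For the same solutions and times,*
$$\operatorname{Tr}(P_{3\delta}\rho_t)\ge1-e^{-c/\epsilon},\qquad \operatorname{Tr}(\Phi P_{3\delta}\rho_t)\le\delta e^{-\eta v^2\epsilon t/8}+\epsilon/c .$$

Since $\Phi\ge2\epsilon^2N$, the component $P_{3\delta}\rho_tP_{3\delta}$ has mean photon number at most $1/(c\epsilon)$ after the transient.

The mechanism is as follows. The gauge qudit relaxes while the slow operators barely move. After averaging over it, $L$ acts like the scalar jump operator $\det L/\|\operatorname{adj}L\|$. This determinant contains the harmonics $S_1^{\pm1},S_2^{\pm1}$, which are $r$ times higher than those of $L$. It damps two of the four slow directions, and the phase $\zeta^r=-i$ is chosen so that photon loss damps the other two. Taking the $r$-th root of $-i$ nearest to $1$ keeps all constants polynomial in $r$.

**Convention.** Below, $C$ denotes a power of $r$ with an absolute exponent, and $n$ denotes an absolute integer. Both may change from line to line, finitely many times. We assume $\epsilon\le1/C$ and write $\mu=\kappa/\epsilon^2\in[v^2,4v^2]$.

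## 4 Relaxation of the gauge qudit

For $x\in\mathbb R^4$, define the matrix $\ell(x)$ by
$$2i\ell=(1-x_4)e^{ix_1}U_0-(1+x_4)e^{-ix_1}U_0^{-1}+\zeta(1+x_3)e^{ix_2}V_0-\zeta(1-x_3)e^{-ix_2}V_0^{-1}.$$
This is $L$ for $u(x)=x$, with $S_j$ frozen at $e^{irx_j}$ and $(\xi_1,\xi_2)$ frozen at $(x_3,x_4)$. In particular $\ell(0)=A$. Put
$$z=(x_1-x_3)-i(x_2-x_4).$$

**Lemma 1 (Determinant).** *We have $\det(2i\ell)=2irz+O(|x|^2)$. The kernel of $A$ is spanned by one unit vector $\Omega$, its other singular values are at least $1/C$, and $1/C\le v\le1$.*

*Proof.* Chambers' relation takes the form
$$\det(c_1U_0+c_2U_0^{-1}+c_3V_0+c_4V_0^{-1})=c_1^r+c_2^r+c_3^r+c_4^r .$$
Indeed, the determinant is invariant under conjugation by $U_0$ and $V_0$. So each monomial $\prod c_i^{m_i}$ has $m_1=m_2$ and $m_3=m_4$ modulo $r$. As $\sum m_i=r$ is odd, only pure powers remain. Their coefficients are $1$, since $\det U_0=\det V_0=1$. The expansion now follows from $\zeta^r=-i$.

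Set $T=U_0^{-1}V_0$ and $\Sigma=U_0^{-1}V_0^{-1}$. Then $T^r=1$, $T\Sigma=\omega^{-2}\Sigma T$ and
$$2iU_0^{-1}A=(1+\zeta T)-\Sigma(\zeta+\omega^{-1}T).$$
In an ordered eigenbasis of $T$, this matrix is cyclic bidiagonal. The column with eigenvalue $t$ has entries of moduli $d_t=|1+\zeta t|$ and $b_t=|\zeta+\omega^{-1}t|$, and $|b_t-d_t|\le4\pi/r$.

The $d_t$ are the numbers $2\sin(m\pi/4r)\ge m/r$ for $m=1,3,\dots,2r-1$. Therefore
$$\prod_t\max(1,b_t/d_t)\le e^{4\pi(1+\log r)}\le C .$$
Write the matrix as $B+R$, where $R$ is its corner entry and $B$ is triangular. Each nonzero entry of $B^{-1}$ has modulus $1/d_t$ times a product of distinct ratios $b_{t'}/d_{t'}$. So $\|B^{-1}\|\le C$.

It follows that $A$ is bounded below by $1/C$ on the hyperplane $\ker R$. Since $\det A=0$, this proves the claims on the kernel and singular values.

We have $|\det B|=|1+\zeta^r|=\sqrt2$. The rank-one update formula gives $\operatorname{adj}(B+R)=-\det(B)B^{-1}RB^{-1}$, so $v\ge1/C$. Finally, differentiating the determinant in $x_1$ gives $r=\operatorname{Tr}(\operatorname{adj}(2iA)\operatorname{Re}U_0)$. The adjugate has rank one, so $v\le1$. ∎

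**Lemma 2 (Poisson equation).** *For every Hermitian matrix $F$ with $\langle\Omega,F\Omega\rangle=0$, there is a Hermitian $H$ with $D^*[A]H=F$ and $\|H\|\le C\|F\|$.*

*Proof.* The map $D^*[A]$ preserves the space of Hermitian matrices with zero expectation in $\Omega$. It suffices to prove $\|H\|\le C\|F\|$ for $H$ in this space and $F=D^*[A]H$.

We have $F\Omega=-\frac12A^\dagger AH\Omega$ and $H\Omega\perp\Omega$. Thus $\|H\Omega\|\le C\|F\|$ by Lemma 1. Let $G_0$ be the pseudo-inverse of $A^\dagger A$. Then
$$\operatorname{Tr}G_0\le C,\qquad G_0\ge\tfrac14(1-|\Omega\rangle\langle\Omega|),\qquad D[A]G_0\le|\Omega\rangle\langle\Omega|,$$
where the last inequality holds because $AG_0A^\dagger$ is a projector. Take the trace against $G_0$ of the identity
$$D^*[A](H^2)=HF+FH+[H,A]^\dagger[H,A].$$
Together with $[H,A]\Omega=-AH\Omega$, this gives the Hilbert-Schmidt bound
$$\|[H,A]\|_2\le C\Delta,\qquad \Delta^2:=\|F\|^2+\|H\|\|F\| .$$

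The same bound holds for $A^\dagger$, since $H$ is Hermitian. As $|\operatorname{Im}\zeta|\ge1/r$, it also holds for $\operatorname{Im}U_0$ and $\operatorname{Im}V_0$. In an eigenbasis of $U_0$, the moduli of the entries of $[H,U_0]$ and $[H,\operatorname{Im}U_0]$ differ by factors $1/|\cos(\pi j/r)|\le r$, and likewise for $V_0$. Hence $\|[H,U_0^jV_0^l]\|\le C\Delta$ for all $j,l$.

Averaging over conjugation by these $r^2$ unitaries gives $\|H-\operatorname{Tr}H/r\|\le C\Delta$. Since $\langle\Omega,H\Omega\rangle=0$, we obtain $\|H\|\le C\Delta$, and so $\|H\|\le C\|F\|$. ∎

Introduce the vector field $\mathcal D=x_1\partial_4-x_4\partial_1+x_3\partial_2-x_2\partial_3$, which satisfies $\mathcal Dz=iz$.

**Lemma 3 (Averaged drift).** *There is a polynomial $\chi_0(x)$ of degree at most two, with $\chi_0(0)=0$ and Hermitian matrix coefficients of norm at most $C$, such that*
$$\operatorname{Re}(2i\eta\,\ell^\dagger\mathcal D\ell)+D^*[\ell]\chi_0=-2\eta v^2|z|^2+O(|x|^3). \tag{3}$$

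*Proof.* The first term vanishes at $x=0$. Apply Lemma 2 to the Taylor coefficients of degree one, then to those of degree two, each time subtracting the expectation in $\Omega$. This gives $\chi_0$ for which the left side is $f(x)+O(|x|^3)$, with $f$ a scalar polynomial of degree at most two.

To identify $f$, consider
$$\sigma(x)=\operatorname{adj}\ell\,(\operatorname{adj}\ell)^\dagger/\|\operatorname{adj}\ell\|_2^2 .$$
This state is smooth near $0$, and $\ell\operatorname{adj}\ell=\det\ell$ implies $D[\ell]\sigma=0$. Taking the trace against $\sigma$ and using Jacobi's formula gives
$$f(x)=\frac{\operatorname{Re}\big(2i\eta\,\overline{\det\ell}\;\mathcal D\det\ell\big)}{\|\operatorname{adj}\ell\|_2^2}+O(|x|^3)=-2\eta v^2|z|^2+O(|x|^3).$$
This step only identifies Taylor coefficients, so it needs no uniformity in $r$. ∎

## 5 A priori estimates

We now transfer (3) to the oscillator. Let $\mathcal B$ be the class of operators $\int W(\eta m+\epsilon\beta)\,d\varpi(m,\beta)$, where $\varpi$ is a complex measure on $\mathbb Z^2\times\mathbb R^2$ of total variation at most $C$, supported in $|m|+|\beta|\le C$.

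Let $\mathcal O_m$ consist of sums of at most $C$ products, each with at most $n$ factors. Each factor is a slow operator or an element of $\mathcal B$, and at least $m$ factors are slow. These classes are stable under adjoints, since $w_j^\dagger=-S_j^{-1}w_j$. Both jump operators, $L$ and $\sqrt\kappa\,a=\sqrt{\mu/2}\,(\xi_1+i\xi_2)$, belong to $\mathcal O_0$. We write
$$F\equiv F'\quad\text{when}\quad F-F'\in\mathcal O_3+\epsilon\mathcal O_0 .$$

Because $r\eta^2=4\pi$, the commutator of a slow operator with another slow operator, or with an element of $\mathcal B$, lies in $\epsilon\mathcal B$. So slow operators are central modulo $\equiv$. Also, the derivation $\mathsf D=\epsilon^{-1}[\Phi,\cdot]$ maps $\mathcal O_m$ to $\mathcal O_{\max(m,1)}$ and respects $\equiv$.

**Lemma 4 (Operator bounds).** *For $O\in\mathcal O_m$,*
$$\|O\psi\|\le C\|(\Phi^m+\epsilon)^{1/2}\Lambda^n\psi\| . \tag{4}$$
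*If each product in $O\in\mathcal O_0$ has at most $l$ factors $\xi_i$, then for integers $0\le j\le1/(C\epsilon)$,*
$$\|\Lambda^jO\Lambda^{-j-l}\|\le C. \tag{5}$$

The proof is in the Appendix. Set $y_j=\operatorname{Im}w_j\in\mathcal O_1$.

**Lemma 5 (Lyapunov identity).** *There is a Hermitian $\chi\in\mathcal O_1$, with at most two factors $\xi_i$ in each product, such that*
$$\epsilon^{-1}\mathcal L^*(\Phi+\epsilon\chi)\equiv-\frac{\eta\mu}{2}\Phi-\frac\eta2(4v^2-\mu)\sum_{j=1}^2(y_j-\xi_j)^2. \tag{6}$$

*Proof.* Let $e(s)=1-is-s^2/2$. Consider a smooth matrix function $F(x)$ whose Taylor coefficients up to degree two are bounded by $C$. Define $\iota(F)$ from its quadratic Taylor polynomial by substituting, in any fixed order,
$$x\mapsto(y_1,y_2,\xi_1,\xi_2),\qquad U_0^jV_0^l\mapsto U^jV^l\,e(jy_1+ly_2)\quad(|j|,|l|<r/2).$$
We have $e(s)e(s')=e(s+s')$ up to terms of degree at least three, and
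$$S_j\,e(ry_j)=1+\tfrac18r^4S_j(w_j^\dagger w_j)^2\equiv1 .$$
So $\iota$ respects products and adjoints modulo $\equiv$. Moreover $\iota(e^{ix_1}U_0)\equiv U$ and $\iota(e^{ix_2}V_0)\equiv V$. Taylor's formula with integral remainder gives $\sin\xi_j-\xi_j\in\mathcal O_3$. Hence $L\equiv\iota(\ell)$ for both choices of $u$.

Direct computation gives
$$\mathsf DU\equiv2\eta\xi_2U,\qquad \mathsf DV\equiv-2\eta\xi_1V,\qquad \mathsf D\xi_1\equiv-2i\eta y_2,\qquad \mathsf D\xi_2\equiv2i\eta y_1 .$$
By the Leibniz rule, $\mathsf DL\equiv\iota(2i\eta\mathcal D\ell)$. With $\chi=\operatorname{Re}\iota(\chi_0)$, Eq. (3) yields
$$\epsilon^{-1}D^*[L](\Phi+\epsilon\chi)\equiv-2\eta v^2\sum_j(y_j-\xi_j)^2 .$$
For photon loss, centrality gives $\kappa D^*[a]\chi\equiv0$, and the formulas for $\mathsf D\xi_j$ give
$$\epsilon^{-1}\kappa D^*[a]\Phi\equiv-\eta\mu\sum_jy_j\xi_j .$$
Add these identities and use $\Phi\equiv\sum_j(y_j^2+\xi_j^2)$. ∎

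Exponential bounds will come from a power of $\Lambda$ of order $1/\epsilon$. For an integer $k\ge2$, put
$$\lambda=k\epsilon,\qquad Q=\Lambda^{2k}+2\lambda\Lambda^{k-2}\chi\Lambda^{k-2},\qquad\gamma=\eta v^2/4 .$$

**Lemma 6 (High moments).** *There are $C_0\le C$ and an absolute integer $n_0$ such that, for $\lambda\le1/C$ and $h_\lambda(s)=-\gamma s+C_0(s^2+\lambda)(1+s)^{n_0}$,*
$$\mathcal L^*(\Phi+\epsilon\chi)\le\epsilon\,h_\epsilon(\Phi),\qquad \mathcal L^*Q\le2\lambda\,\Lambda^{2k}h_\lambda(\Phi). \tag{7}$$

This is also proved in the Appendix. We now fix $\delta=1/C$ so small that
$$\delta\le\frac1{8r^2},\qquad 20\cdot2^{n_0}C_0\,\delta\le\gamma,$$
and so that every $\lambda\le\delta^2$ meets the smallness conditions of this section. Set
$$k=\lfloor\delta^2/\epsilon\rfloor,\qquad\tau=e^{-k\delta}.$$
We may assume $k\ge n_0+4$. Then $h_\lambda\le0$ on $[\delta,3\delta]$. It can be positive at high energy, so we pass to a bounded function of $Q$.

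**Lemma 7 (Confinement).** *If $\rho_0$ is supported in the range of $P_\delta$, then $\operatorname{Tr}(P_{3\delta}\rho_t)\ge1-C(1+t)\tau$.*

*Proof.* By (5) and the smallness of $\lambda$,
$$\tfrac12\Lambda^{2k}\le Q\le\tfrac32\Lambda^{2k},\qquad Q=(1+E)\Lambda^{2k}\quad\text{with }\|E\|\le\tfrac12 .$$
Thus $Q$ is self-adjoint on the domain of $\Lambda^{2k}$, by the Kato-Rellich theorem. Write $\beta_j=(1+j\delta)^{2k}$, so that $\beta_j/\beta_{j+1}\le\tau$ for $j\le3$. Let $G=(Q+\beta_2)^{-1}$. Then $\|G\|\le1/\beta_2$, $\|\Lambda^{2k}G\|\le2$, and $\Lambda G\Lambda$ is compact.

Let $J$ be a jump operator and $\varphi=G\psi$. Completing a square gives
$$\langle J\psi,GJ\psi\rangle\ge2\operatorname{Re}\langle J\psi,J\varphi\rangle-\|(Q+\beta_2)^{1/2}J\varphi\|^2 .$$
Subtract $\operatorname{Re}\langle J\psi,J\varphi\rangle$ and sum over $J$. This gives $\mathcal L^*G\ge-G\,\mathcal L^*(Q)\,G$. The form inequality (7) extends by continuity to the domain of $\Lambda^{2k}$, so it applies to $\varphi$.

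Splitting the spectrum at $\delta$ and $3\delta$ gives
$$\Lambda^{2k}h_\lambda(\Phi)\le C\beta_1+C\Lambda^{4k}/\beta_3 .$$
Therefore
$$\mathcal L^*(\beta_2G)\ge-C(\beta_1/\beta_2+\beta_2/\beta_3)\ge-C\tau .$$
We also have $1-\beta_2G\le Q/\beta_2$, so $\operatorname{Tr}(\beta_2G\rho_0)\ge1-\frac32\tau$. Finally,
$$\beta_2G\le\beta_2(\tfrac12\Lambda^{2k}+\beta_2)^{-1}\le P_{3\delta}+2\tau .$$
Apply (2) to $\beta_2G$. ∎

## 6 Conservation of logical observables

Call a quantity *negligible* if its norm is at most $C\epsilon^{-n}(1+t)^ne^{-1/(C\epsilon)}$. Write $P=P_{4\delta}$ and $P'=P_{3\delta}$.

**Lemma 8 (Localized evolution).** *Let $O$ be symmetric with $\|O\Lambda^{-2}\|\le C$. For the solutions of Lemma 7,*
$$\frac d{dt}\operatorname{Tr}(POP\rho_t)=\operatorname{Tr}\big(P'\mathcal L^*(O)P'\rho_t\big)+\text{negligible}. \tag{8}$$

*Proof.* Eq. (2) applies to $POP$, and $\|\mathcal L^*(POP)\|\le C$. The Cauchy-Schwarz inequality gives
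$$\|\rho_t-P'\rho_tP'\|_1\le2\sqrt{1-\operatorname{Tr}P'\rho_t},$$
which is negligible by Lemma 7. For $F=J$ or $F=J^\dagger J$, with $J$ a jump operator, (5) gives
$$\|\Lambda^2(1-P)FP'\|\le\|(1-P)\Lambda^{2-k}\|\,\|\Lambda^kF\Lambda^{-k-2}\|\,\|\Lambda^{k+2}P'\|\le C\sqrt\tau .$$
So $P'\mathcal L^*(O-POP)P'$ is negligible. ∎

Let $I$ be the indicator function of $\{s:|\cos(2\pi s/\eta)|\le\frac12\}$. This set is a neighborhood of the decoding boundaries.

**Lemma 9 (Boundary weight).** *The operators $I(q)P$ and $I(p)P$ are negligible.*

*Proof.* Let $\phi(q)=w_1^\dagger w_1=4r^{-2}\sin^2(2\pi q/\eta)$ and $g=\phi/(3\eta\epsilon)$. Then $\epsilon^2g'^2\le\phi/2$, and $e^{g(q)}$ commutes with $S_2$. For a unit eigenvector $\Phi\psi=E\psi$ with $E\le4\delta$, integration by parts gives
$$0=\langle e^g\psi,(\Phi-E-\epsilon^2g'^2)e^g\psi\rangle\ge\tfrac12\langle e^g\psi,(\phi-r^{-2})e^g\psi\rangle .$$
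The last integrand is negative only where $\phi<r^{-2}$, whereas $\phi\ge3r^{-2}$ on the support of $I$. Hence $\|I(q)\psi\|\le e^{-2/(3\eta r^2\epsilon)}$.

The rank of $P$ is at most $\epsilon^{-2}$, since $\Phi\ge\epsilon^2(2N+1)$. This proves the claim for $q$, and the Fourier transform gives it for $p$. ∎

*Proof of Theorem 1.* All constants $C$ are fixed first, and $K$ is then taken large enough. For $\epsilon\le c^2$ and $t\le e^{c/\epsilon}$, every negligible quantity below is then smaller than both $e^{-c/\epsilon}$ and $\epsilon^2$. The bounds on $v$ are in Lemma 1.

Choose a smooth real function $f$ with $|f|\le1$, $|f'|,|f''|\le C$ and $f(s+\eta/2)=-f(s)$. Require it to equal $\operatorname{Sign}\cos(2\pi s/\eta)$ wherever the cosine has modulus at least $\frac14$. Set
$$\tilde Z=f(q),\qquad \tilde X=f(p),\qquad \tilde Y=-if(q)f(p).$$
These operators are Hermitian and commute with $U$, $V$, $I(q)$ and $I(p)$. By Lemma 9, $(O-\tilde O)P$ is negligible for $O=X,Y,Z$.

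*Protection.* The only factors in a jump operator $J$ that fail to commute with $f(q)$ are $\epsilon p$ and $\sin(\epsilon p)$. Their commutators with $f(q)$ involve $f'(q)$ or $f(q\pm\epsilon)-f(q)$. So $[f(q),J]=[f(q),J]\,I(q)$, with norm at most $C$. The same holds for $f(p)$.

By the product rule and Lemma 9, $[\tilde O,J]P'$ is negligible. So is
$$P'\mathcal L^*(\tilde O)P'=\sum_J\operatorname{Re}\big((JP')^\dagger[\tilde O,J]P'\big).$$
Integrate (8), then use Lemma 7 to replace $P\tilde OP$ by $O$. This proves statement 2.

*Stabilization.* The first bound is Lemma 7. For the second, let $F(t)=\operatorname{Tr}(P(\Phi+\epsilon\chi)P\rho_t)$. It differs from $\operatorname{Tr}(\Phi P'\rho_t)$ by at most $C\epsilon$. On $[0,3\delta]$ we have $h_\epsilon(s)\le-\gamma s/2+C\epsilon$. Eqs. (7) and (8) therefore give
$$F'\le-\tfrac12\gamma\epsilon F+C\epsilon^2 .$$
Integration proves statement 3.

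*Encoding.* Take a fixed nonzero smooth function $\varphi$ supported in $[-1,1]$, and consider the trial function
$$\sum_{m\in\mathbb Z}e^{-\epsilon(mr\eta)^2/2}\,\varphi\big((q-mr\eta)/\sqrt\epsilon\big).$$
Its peaks are disjoint. After normalization, each of the four terms of $\Phi$ has expectation at most $C\epsilon$. So a ground state $\psi_0$ of $\Phi$ has energy $E_0\le\delta/2$.

We have
$$(1-P_\delta)\tilde O\psi_0=(1-P_\delta)(\Phi-E_0)^{-1}[\Phi,\tilde O]\psi_0 .$$
Now $[\Phi,f(q)]=-2i\epsilon\xi_2f'(q)+\epsilon^2f''(q)$, and similarly for $f(p)$. By Lemma 9, $[\Phi,\tilde O]\psi_0$ is a sum of negligible vectors multiplied on the left by $1$, $\xi_1$ or $\xi_2$. These factors are bounded by $C$ after composition with $(1-P_\delta)(\Phi-E_0)^{-1}$. Thus $(1-P_\delta)O\psi_0$ is negligible for $O=X,Y,Z$.

In the tensor decomposition defined by $X,Y,Z$, some logical basis state $|j\rangle$ carries at least half the weight of $\psi_0$. For a target qubit state $|\theta\rangle$, the operator $|\theta\rangle\langle j|$ is a combination of $1,X,Y,Z$ with coefficients of modulus at most one. Apply it to $\psi_0$, project with $P_\delta$ and normalize. This proves statement 1. ∎

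## 7 Effect of strong photon loss

Theorem 1 tolerates a loss rate that is a power of $\eta$. We now show that, for bounded controls, this rate must vanish polynomially with the bandwidth, whatever the code, the decoder and the number of channels.

**Theorem 2.** *Consider*
$$\frac d{dt}\rho=-i[H,\rho]+\sum_jD[L_j]\rho+\kappa D[a]\rho,$$
*where $H$ and the $L_j$ are finite sums of displacements of bandwidth at most $b\le1$. Their coefficients may be piecewise continuous in time. Suppose that their strength $|H|_1+\sum_j|L_j|_1^2$ is at most $g$, and that $\kappa\ge8gb^2$. Then any two initial states with mean photon number at most $\bar n$ satisfy*
$$\|\rho_t-\rho'_t\|_1\le\frac{19\sqrt{\bar n+1}}{b}\,e^{-\kappa t/4}.$$

*Proof.* Increase $g$ so that $\kappa=8gb^2$. Write
$$T_\nu O=W(\nu)OW(\nu)^\dagger,\qquad \operatorname{Lip}O=\sup_{\nu\ne0}\|T_\nu O-O\|/|\nu| .$$
Let $\mathcal E_t$ be the Heisenberg semigroup of photon loss. It satisfies $T_\nu\mathcal E_t=\mathcal E_tT_{e^{-\kappa t/2}\nu}$.

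In the beam-splitter model of loss, displacing the input by $\nu$ has the same effect on the output as displacing the vacuum environment by $\nu/\sqrt{e^{\kappa t}-1}$. A displacement $\nu'$ changes the vacuum by at most $\sqrt2|\nu'|$ in trace norm. Hence
$$\operatorname{Lip}\mathcal E_tO\le\sqrt{2/(\kappa t)}\,\|O\| .$$

Let $O_t$ be an observable of norm at most one, propagated backward for a time $t$ from a fixed final time. Then
$$O_t=\mathcal E_tO_0+\int_0^t\mathcal E_{t-s}\mathcal G_sO_s\,ds,$$
where the control part $\mathcal G_s$ has norm at most $2g$. It follows that $\operatorname{Lip}O_t\le\sqrt{2/(\kappa t)}\,(1+4gt)$. At $t_0=1/(4g)$ this bound equals $2/b$.

The map $T_\nu$ multiplies each control coefficient by a phase within $b|\nu|$ of $1$. Each term of $\mathcal G_sO$ contains a commutator of $O$ with a displacement, whose norm is at most $b\operatorname{Lip}O$. Therefore
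$$\|T_\nu\mathcal G_sO-\mathcal G_sT_\nu O\|\le2gb^2|\nu|\operatorname{Lip}O .$$
For $\nu(t)=e^{\kappa t/2}\nu$, the observable $T_{\nu(t)}O_t$ solves the same equation as $O_t$, with this difference as a source. The full evolution is a contraction, so Duhamel's formula gives
$$e^{\kappa t/2}\operatorname{Lip}O_t\le e^{\kappa t_0/2}\operatorname{Lip}O_{t_0}+\frac\kappa4\int_{t_0}^te^{\kappa s/2}\operatorname{Lip}O_s\,ds .$$
Since $\kappa t_0\le2$, Grönwall's lemma yields $\operatorname{Lip}O_t\le(2\sqrt e/b)\,e^{-\kappa t/4}$ for $t\ge t_0$.

Finally, heterodyne measurement followed by preparation of the measured coherent state is a random displacement with $\mathbb E|\nu|^2=2$. Its output is a mixture of displaced vacua with $\mathbb E|\nu|^2\le2(\bar n+1)$. Thus
$$|\operatorname{Tr}(O_t\rho_0)-\langle0|O_t|0\rangle|\le\sqrt2\,\big(1+\sqrt{\bar n+1}\big)\operatorname{Lip}O_t .$$
Apply this to both states and use $8\sqrt{2e}<19$. For $t<t_0$, the claimed bound exceeds $2$. ∎

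**Corollary 1 (Polynomial cost of bandwidth).** *Let $0<b\le\frac12$ and $\kappa>0$. Allow controls of bandwidth at most $b$ and strength at most $16$, and initial states with mean photon number at most $1/\kappa$.*

- *If $\kappa\ge128b^2$, all stored information is lost within a time $O(\kappa^{-1}\log(1/b))$.*
- *If $\kappa\le b^{96K}$, one time-independent dissipator stores a qubit, in the sense of Theorem 1, with error $e^{-\kappa^{-1/3}}$ until time $e^{\kappa^{-1/3}}$.*

*Proof.* The first claim follows from Theorem 2. For the second, take $u=\sin$ and the least odd $r$ with $\eta\le b/2$. Then $r\le b^{-8}$, so $\kappa\le c^{12}$. Set $\epsilon=\sqrt\kappa/v$. We have $\epsilon\le c^5\le\eta$, so the bandwidth is at most $b$ and Theorem 1 applies. Moreover $c/\epsilon\ge c^2\kappa^{-1/2}\ge\kappa^{-1/3}$. States in the range of $P_\delta$ have mean photon number at most $\epsilon^{-2}\le1/\kappa$. ∎

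## 8 POSSIBLE IMPLEMENTATIONS

The operator $L$ contains the same types of coupling as the dissipators of [1]. They would be attached to one damped ancilla, with relative phase $\zeta$. If the natural loss rate is below the window of Theorem 1, ordinary linear loss can be added.

In the circuit of [3], $\eta^2=4\pi/r$ corresponds to an impedance $2R_Q/r$, where $R_Q$ is the resistance quantum. This compares with $2R_Q$ in [3] and $R_Q/2$ for the qubit of [1], so $r=5$ is already below both. We have analyzed only the Lindblad equation, and our constants are too crude to predict the performance of a device.

## 9 CONCLUDING REMARKS

The value $\eta=\sqrt\pi$ of [1] is optimal for dissipators that annihilate the ideal square GKP qubit. With a gauge qudit, there is no positive lower limit on $\eta$, and exponential protection against photon loss holds along the whole sequence $\eta^2=4\pi/r$. For bounded controls, the tolerable loss rate lies between two powers of the bandwidth.

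Three questions remain open here. The two exponents in Corollary 1 do not match, and we have not optimized $K$. Theorem 1 concerns initial states near the grid, so it does not give preparation from the vacuum. It also assumes that $\eta^2$ is tuned exactly, and the tolerance to detuning remains to be estimated.

## APPENDIX

### A.1 Derivation of Eq. (4)

Write $s^I$ for a word of length $|I|$ in the four slow operators. Exchanging two slow operators, or their adjoints, removes both and leaves a factor in $\epsilon\mathcal B$. So
$$\sum_{|I|=j}(s^I)^\dagger s^I-\Phi^j$$
is $\epsilon$ times a sum of products with at most $2j-2$ slow factors. After reordering, these have the form $(s^{I'})^\dagger Bs^{I''}$ with $B\in\mathcal B$ and $|I'|,|I''|<j$. Induction on $j\le n$ gives
$$\|s^I\psi\|^2\le\langle\psi,(\Phi^j+C\epsilon\Lambda^j)\psi\rangle\qquad(|I|=j).$$
Any $O\in\mathcal O_m$ can be reordered into terms $Bs^I$ with $|I|\ge m$ and terms $\epsilon Bs^{I'}$. This proves (4).

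### A.2 Derivation of Eq. (5)

Let $\alpha(O)=\Lambda O\Lambda^{-1}$. For $W=W(\eta m+\epsilon\beta)$ with $|m|+|\beta|\le C$, direct computation gives
$$W^{-1}\Phi W=\Phi+\epsilon F_W,\qquad[\Phi,\xi_i]=\epsilon F_i .$$
Here $F_W$ and $F_i$ are linear combinations of $1,\xi_1,\xi_2,S_1^{\pm1},S_2^{\pm1}$, with coefficients bounded by $C$. Thus
$$\alpha(W)=W(1+\epsilon F_W\Lambda^{-1}),\qquad \alpha(\xi_i\Lambda^{-1})=\xi_i\Lambda^{-1}+\epsilon F_i\Lambda^{-2}. \tag{9}$$

Let $m_j$ be the largest norm among the six operators $\alpha^j(S_i^{\pm1})$ and $\alpha^j(\xi_i\Lambda^{-1})$. Then $m_0=1$. The map $\alpha$ is multiplicative and fixes $\Lambda$, so applying $\alpha^j$ to (9) gives
$$m_{j+1}\le m_j+C\epsilon(1+m_j)^2 .$$
Hence $m_j\le2$ for $j\epsilon\le1/C$. In that range, (9) also gives $\|\alpha^j(W)\|\le(1+C\epsilon)^j\le2$, after enlarging $C$.

This proves (5) for elements of $\mathcal B$, including the $w_i$, and for the $\xi_i$. For products, use
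$$\Lambda^jO_1O_2\Lambda^{-j-l_1-l_2}=(\Lambda^jO_1\Lambda^{-j-l_1})(\Lambda^{j+l_1}O_2\Lambda^{-j-l_1-l_2}).$$

### A.3 Derivation of Eq. (7)

For $\epsilon\le\lambda\le1$, set $|\psi|_m=\|(\Phi^m+\lambda)^{1/2}\Lambda^n\psi\|$, with $n$ large enough. Call a term an *error* if its modulus is at most $C|\psi|_1|\psi|_2$.

Any term bounded by $C\lambda|\psi|_0^2$ is an error. So is $\langle\psi,O\psi\rangle$ when $O\equiv0$: split each product of $\mathcal O_3$ into a factor in $\mathcal O_1$ and a factor in $\mathcal O_2$, and apply (4). Since $v^2\le\mu\le4v^2$, Eq. (6) gives
$$\epsilon^{-1}\langle\psi,\mathcal L^*(\Phi+\epsilon\chi)\psi\rangle\le-2\gamma\langle\psi,\Phi\psi\rangle+\text{error}. \tag{10}$$
By Young's inequality and $\Phi\Lambda^{2n}\le\Phi+2n\Phi^2\Lambda^{2n}$, each error is at most
$$\gamma\langle\psi,\Phi\psi\rangle+C\langle\psi,(\Phi^2+\lambda)\Lambda^{2n}\psi\rangle . \tag{11}$$
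Taking $\lambda=\epsilon$ proves the first inequality in (7).

Now let $\lambda=k\epsilon$. The discrete Taylor formula reads
$$\alpha^k(O)=O+\lambda(\mathsf DO)\Lambda^{-1}+\epsilon^2\sum_{j=0}^{k-2}(k-1-j)\,\alpha^j(\mathsf D^2O)\Lambda^{-2}.$$
For $O\in\mathcal O_0$, Eq. (5) bounds the last term, applied to $\psi$, by $C\lambda^2|\psi|_0$. Since $\Lambda^2\in\mathcal O_0$, the same formula gives
$$\|\Lambda^2(\alpha^j(O)-O)\psi\|\le C\lambda|\psi|_0\qquad(0\le j\le k). \tag{12}$$

Put $\varphi=\Lambda^{-k}\psi$ and let $J$ be a jump operator. For the first term of $Q$,
$$\begin{aligned}\langle\varphi,D^*[J](\Lambda^{2k})\varphi\rangle&=\|\alpha^k(J)\psi\|^2-\operatorname{Re}\langle\psi,\alpha^k(J^\dagger J)\psi\rangle\\&=\lambda\operatorname{Re}\big\langle\psi,\big(2J^\dagger\mathsf DJ-\mathsf D(J^\dagger J)\big)\Lambda^{-1}\psi\big\rangle+\lambda\cdot\text{error}.\end{aligned}$$
The operator in parentheses lies in $\mathcal O_1$, and $\|\psi-\Lambda^{-1}\psi\|\le|\psi|_2$. So removing $\Lambda^{-1}$ costs $\lambda$ times an error. Also, $\mathsf D(J^\dagger J)$ is anti-Hermitian. The expression therefore equals
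$$2\lambda\epsilon^{-1}\langle\psi,D^*[J](\Phi)\psi\rangle+\lambda\cdot\text{error}.$$

For the second term of $Q$, put $\psi'=\Lambda^{-2}\psi$ and $\hat J=\alpha^{k-2}(J)$. Then
$$\langle\varphi,D^*[J](\Lambda^{k-2}\chi\Lambda^{k-2})\varphi\rangle=\langle\hat J\psi',\chi\hat J\psi'\rangle-\operatorname{Re}\langle\chi\psi',\alpha^{k-2}(J^\dagger J)\psi'\rangle .$$
By (12) and $\|\chi\Lambda^{-2}\|\le C$, this is $\langle\psi',D^*[J](\chi)\psi'\rangle$ plus an error. Since $D^*[J]\chi\in\mathcal O_1$ and $\|\psi-\psi'\|\le2|\psi|_2$, replacing $\psi'$ by $\psi$ costs another error.

Summing over $J$ gives
$$\langle\varphi,\mathcal L^*(Q)\varphi\rangle=2\lambda\Big(\epsilon^{-1}\langle\psi,\mathcal L^*(\Phi+\epsilon\chi)\psi\rangle+\text{error}\Big).$$
Eqs. (10) and (11) now give the second inequality in (7).
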